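# Representing a Polytope by a Planar Potts Problem with Few Labels Needs Quadratic Size, Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract**—Průša and Werner showed that every polytope with a description of size $N$ is, up to scale, a coordinate projection of the optimal set of the LP relaxation of a planar Potts problem with three labels and $O(N^2)$ objects. We prove that the quadratic size is necessary for every fixed number of labels. This remains true if arbitrary affine maps are allowed and the polytope need only be approximated within a constant factor, however large. For $3\le k\le\sqrt N$ labels, the worst-case number of objects is $\Theta(N^2/k^2)$. The upper bound is a new reduction, which for $k\approx\sqrt N$ outputs a planar Potts relaxation with $O(N^{3/2})$ variables. No number of labels does better, up to a constant factor for coordinate projections and a polylogarithmic factor for affine approximations. The lower bounds are unconditional. They concern representations of polytopes, not the running time of arbitrary reductions.

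**Index Terms**—Potts model, MAP inference, linear programming relaxation, planar graph, extended formulation, lower bound, mean width

## 1 Introduction

The *Potts labeling problem* asks for an assignment of labels to the vertices (objects) of a graph that minimizes unary costs plus penalties for neighbors with different labels. Its linear programming (LP) relaxation [5] looks very special, but it is universal. Following their work on the general min-sum problem [2], Průša and Werner [1] showed that every rational polytope is, up to scale, a coordinate projection of the optimal set of such a relaxation, with three labels and linear size. Linear or nearly linear reductions from LP have since been found for other relaxations [3] and for two-commodity flow [4].

The graphs used in image analysis are often planar, and here the picture is incomplete. The planar reduction [1, Theorem 9] replaces every edge crossing by a gadget, so an input of size $N$ yields $O(N^2)$ objects. It is natural to ask whether this is an artifact of the construction. To our knowledge, neither a subquadratic construction for all inputs nor a superlinear lower bound has been published.

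There are three ways in which one might hope to save. One could read the input variables by an arbitrary affine map, so that a variable no longer sits at one place in the plane. One could settle for an approximation of the polytope. Or one could use more labels.

We show that only the third way reduces the exponent. There are polytopes of size $N$ that a planar Potts relaxation with $k$ labels cannot approximate within any constant factor, under any affine map, unless it has $\Omega(N^2/k^2)$ objects (Theorem 8). The same holds for the general min-sum relaxation. Conversely, $O(N+N^2/k^2)$ objects represent every polytope of size $N$ exactly (Theorem 7). This lowers the size of the planar reduction from $N^2$ to $N^{3/2}$, and the exponent $3/2$ is optimal for such representations (Theorem 10).

The difficulty in the lower bound is the affine map. The usual argument for planar layouts [7], [8] cuts the graph by a small separator and measures the dependence between the outputs on the two sides. With an affine map, every output may depend on both sides. We use mean width instead. Section 3 constructs a polytope of large mean width in which no direction is concentrated on a few coordinates. Section 4 shows that fixing the variables of a small separator then costs little mean width and turns the image into a Minkowski sum, so that the step can be repeated. Section 5 describes the new encoding, and Section 6 derives the bounds.

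## 2 LP Relaxation and Representations

### 2.1 Relaxed Potts Polytope

Let $(V,E)$ be a graph of *objects* and *object pairs*, and let $K$ be a set of $k\ge2$ *labels*. The *relaxed Potts polytope* $\Pi$ consists of the vectors $\nu\in[0,1]^{(V\times K)\cup E}$ with

$$\sum_{\ell\in K}\nu_u(\ell)=1\quad(u\in V),\qquad \sum_{\ell\in K}|\nu_u(\ell)-\nu_v(\ell)|\le2\nu_{uv}\quad(\{u,v\}\in E).\tag{1}$$

The LP relaxation of a Potts problem minimizes over $\Pi$ a linear function in which the coefficients of the $\nu_{uv}$ are non-negative. Its optimal set is a face of $\Pi$. For a planar graph, it has $\Theta(k|V|)$ variables.

The relaxation of the general pairwise min-sum problem uses the *local marginal polytope* $\Lambda$. Its points consist of a probability vector $\mu_u$ on $K$ for each object and, for each pair, a non-negative $k\times k$ matrix $\mu_{uv}$ with row sums $\mu_u$ and column sums $\mu_v$.

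We call $\Pi$ and $\Lambda$ *planar* if $(V,E)$ is planar.

### 2.2 Input Polyhedron

As in [1], the input is a polyhedron

$$P=\{\,x\mid Ax=0,\ x_0=1,\ x\ge0\,\},\tag{2}$$

where $x_0$ is a distinguished component of $x$ and $A$ is a rational matrix without zero rows or columns. Its *size* $N$ is the sum of $\log_2(|pq|+1)$ over the entries $p/q$ of $A$, written in lowest terms.

The reductions of [1], [2] express a bounded $P$ as a scaled *coordinate-erasing projection* of a face, that is, by deleting coordinates and multiplying by a scalar. Our main lower bound covers a much wider notion, in the spirit of approximate extended formulations [9].

Let $P$ be a centrally symmetric polytope with center $c$, and let $\rho\ge1$. A polytope $Q$ *$\rho$-represents* $P$ if some affine map $\pi$ satisfies

$$P\subseteq\pi(Q)\subseteq c+\rho(P-c).\tag{3}$$

Optimizing over $Q$ then gives the maximum of every linear function over $P$, measured from the center, within the factor $\rho$. The map $\pi$ may be dense, with arbitrary real coefficients, and it does not count toward the size of the representation.

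## 3 Hard Polytope

Throughout, $n\ge16$ is a multiple of 8. For $z\in\mathbb R^n$ and a set $S$ of coordinates, $z_S$ denotes $z$ with the entries outside $S$ set to zero.

### 3.1 A Sparse Matrix with a Spread Kernel

The edge count in the next proof is that of Berinde et al. [10, Lemma 9]. Iterating such an estimate over growing sets is an idea used in [11].

**Lemma 1.** *There is a non-negative integer matrix $H$ with $n$ columns, each summing to 8, and at most $n/4$ rows, all non-zero, such that every $z\in\ker H$ and every $S$ satisfy*

$$\|z_S\|_1\le3\,(|S|/n)^{1/16}\,\|z\|_1.\tag{4}$$

**Proof.** Join each of $n$ left vertices to 8 right vertices, drawn independently and uniformly from $n/8$ candidates. Parallel edges are allowed. Put $\gamma=2^{-24}$.

Expose the $8s$ edges of a set of $s\le\gamma n$ left vertices one by one. Each hits an already used right vertex with probability at most $64s/n$. Hence the probability that some set of size $s$ has fewer than $6s$ neighbors is at most

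$$(en/s)^s\,2^{8s}\,(64s/n)^{2s}=(2^{20}es/n)^s<4^{-s}.$$

So we can fix a graph in which every set of $s\le\gamma n$ left vertices has at least $6s$ neighbors.

Split each right vertex of degree $d$ into $\lceil d/64\rceil$ vertices of degree between 1 and 64. No neighborhood becomes smaller, and at most $n/8+8n/64=n/4$ right vertices result. Let $H$ be the matrix of edge multiplicities, with columns indexed by the left vertices.

Let $z\in\ker H$ and $|S|\le\gamma n$. Order $S$ by non-increasing $|z_j|$, order its edges accordingly, and give each edge at $j$ the weight $|z_j|$. Call an edge *fresh* if it is the first to reach its row. The first $i$ vertices have at most $2i$ edges that are not fresh. By summation by parts, the edges that are not fresh weigh at most $2\|z_S\|_1$, so the fresh ones weigh at least $6\|z_S\|_1$. Each row meeting $S$ has exactly one fresh edge, whence $\|Hz_S\|_1\ge4\|z_S\|_1$.

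Let $T\supseteq S$ be the set of columns that share a row with $S$. Then $|T|\le512|S|$. On the rows meeting $S$ we have $Hz_S=-Hz_{T\setminus S}$, so $4\|z_S\|_1\le8\|z_{T\setminus S}\|_1$. Thus

$$\|z_T\|_1\ge\tfrac32\|z_S\|_1\ge512^{1/16}\|z_S\|_1.$$

For any non-empty $S$, this step can be applied $r$ times, where $r\ge0$ is the least integer with $512^r|S|>\gamma n$. We get $\|z\|_1\ge(\gamma n/|S|)^{1/16}\|z_S\|_1$. Since $\gamma^{-1/16}<3$, this proves (4). □

Our hard polytope is the section of the cube

$$Z_n=\ker H\cap[-1,1]^n.$$

The map $z=x-\bar x$ is an affine isomorphism onto $Z_n$ from

$$P_n=\{\,(x_0,x,\bar x)\ge0\mid Hx=H\bar x,\ \ x_j+\bar x_j=x_0\ (j=1,\dots,n),\ \ x_0=1\,\}.\tag{5}$$

This polytope has the form (2), with size $3n\le N\le19n$. A polytope $\rho$-represents $P_n$ if and only if it $\rho$-represents $Z_n$.

### 3.2 Mean Width

For a non-empty polytope $X\subset\mathbb R^n$, define

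$$\omega(X)=\mathbb E\max_{z\in X}\langle g,z\rangle,\qquad b(X)=\sum_{j=1}^n\Big(\max_{z\in X}z_j-\min_{z\in X}z_j\Big),$$

where $g$ is uniform on $\{-1,1\}^n$. We call $\omega(X)$ the *mean width*. Both quantities are non-negative, invariant under translation, monotone under inclusion, and additive under Minkowski sums.

**Lemma 2.** *We have $\omega(Z_n)\ge n/200$.*

**Proof.** Let $R$ be the row space of $H$. By LP duality,

$$\max_{z\in Z_n}\langle g,z\rangle=\min_{v\in R}\|g-v\|_1.$$

Give $v\in R$ the sign pattern with entry $1$ where $v_j>0$ and $-1$ elsewhere. Then $\|g-v\|_1$ is at least the Hamming distance from $g$ to this pattern.

Any set of more than $n/4$ coordinates satisfies on $R$ a relation $\sum_ja_jv_j=0$ with some $a_j>0$. On this set, the pattern that is positive exactly where $a_j>0$ does not occur. So the patterns have VC dimension at most $n/4$. By Sauer's lemma [12], their number is at most $\sum_{i\le n/4}\binom ni\le2^{0.82n}$.

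A Hamming ball of radius $n/100$ has at most $2^{0.09n}$ points. Hence, with probability at least $1-2^{-0.09n}\ge\frac12$, the vector $g$ is farther than $n/100$ from every pattern. □

## 4 Splitting a Polytope

This section applies to arbitrary polytopes. A *fiber* of an affine map $s\colon Q\to\mathbb R^w$ is a non-empty set $Q_p=\{y\in Q\mid s(y)=p\}$.

### 4.1 Fixing a Few Linear Functions

We use the concentration inequality for convex functions [13, Theorem 6.10], rescaled to $\{-1,1\}^n$. If $f\colon\mathbb R^n\to\mathbb R$ is convex and $L$-Lipschitz in the Euclidean norm, then for $t>0$

$$\Pr[f(g)>\mathbb Ef(g)+t]\le\exp(-t^2/(8L^2)).\tag{6}$$

**Lemma 3.** *Let $Q$ be a non-empty polytope, and let $\pi\colon Q\to\mathbb R^n$ and $s\colon Q\to\mathbb R^w$ be affine. If $X=\pi(Q)$ lies in a translate of $\ker H$, then*

$$\omega(X)\le\sup_{p\in s(Q)}\omega(\pi(Q_p))+14\,(w/n)^{1/32}\,b(X).$$

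**Proof.** Write $\omega^*$ for the supremum and put $D=b(X)$. After a translation, $0\in X\subset\ker H$. Then $\|z\|_1\le D$ on $X$, and the values of each $\langle g,\cdot\rangle$ on $X$ differ by at most $D$. The claim is trivial if $D=0$, $w=0$ or $w\ge n$. Otherwise, put

$$\delta=w/n,\qquad m=\lceil\sqrt{wn}\,\rceil,\qquad F(g,p)=\max_{z\in\pi(Q_p)}\langle g,z\rangle.$$

*First we fix $p$.* For $z\in X$, let $z'$ be $z$ with its $m$ entries of largest absolute value set to zero. Since $m/n\le2\sqrt\delta$, inequality (4) gives

$$\|z-z'\|_1\le\kappa D,\qquad\text{where }\kappa=4\delta^{1/32}.$$

Also $\|z'\|_\infty\le D/m$, so $\|z'\|_2\le D/\sqrt m$. The function $g\mapsto\sup_{z\in\pi(Q_p)}\langle g,z'\rangle$ is therefore convex and $D/\sqrt m$-Lipschitz. It differs from $F(\cdot,p)$ by at most $\kappa D$, so its mean is at most $\omega^*+\kappa D$. Apply (6) with $t=D\sqrt{8(w+1)\ln(1/\delta)/m}$ to get

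$$\Pr_g[F(g,p)>\theta]\le\delta^{w+1},\qquad\text{where }\theta=\omega^*+2\kappa D+t.\tag{7}$$

*Next we fix $g$.* The function $F(g,\cdot)$ is concave on $s(Q)$. At some point $p_g$ it attains the value $h(g)=\max_{z\in X}\langle g,z\rangle$, and it is at least $h(g)-D$ everywhere. Therefore

$$F(g,p)\ge h(g)-\delta D\qquad\text{for all }p\in(1-\delta)p_g+\delta\,s(Q).$$

This set takes up at least a fraction $\delta^w$ of the volume of $s(Q)$, measured in its affine hull.

Now draw $p$ uniformly from $s(Q)$, independently of $g$. The last observation and (7) give

$$\delta^w\Pr_g[h(g)>\theta+\delta D]\le\Pr_{g,p}[F(g,p)>\theta]\le\delta^{w+1}.$$

So $h(g)$ exceeds $\theta+\delta D$ with probability at most $\delta$. As $h(g)\le D$ and $\theta\ge0$, we conclude that $\omega(X)\le\theta+2\delta D$.

Finally, $(w+1)/m\le2\sqrt\delta$ and $\ln(1/\delta)\le\delta^{-3/8}$ imply $t\le4\delta^{1/16}D$. Hence $2\kappa D+t+2\delta D\le14\delta^{1/32}D$. □

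### 4.2 Profiles

We define recursively when a non-empty polytope $Q$ *splits with profile* $(w_1,\dots,w_L)$.

- For $L=0$, it means that $Q$ is a point.
- For $L\ge1$, it means that there is an affine map $s\colon Q\to\mathbb R^w$, with $w\le w_1$, each fiber of which is affinely isomorphic to a finite Cartesian product of polytopes that split with profile $(w_2,\dots,w_L)$.

In other words, round $i$ fixes at most $w_i$ affine functions in each current factor, and only points remain after the last round. The number of factors is unrestricted. A factor may sit out a round by taking $w=0$.

**Theorem 4.** *If $Q$ splits with profile $(w_1,\dots,w_L)$ and $\rho$-represents $Z_n$, then*

$$\sum_{i=1}^L(w_i/n)^{1/32}\ge\frac1{5600\,\rho}.\tag{8}$$

**Proof.** We show by induction on $L$ that, if $Q$ splits with this profile, every affine image $X=\pi(Q)$ lying in a translate of $\ker H$ satisfies

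$$\omega(X)\le14\,b(X)\sum_{i=1}^L(w_i/n)^{1/32}.\tag{9}$$

For $L=0$ both sides vanish. For $L\ge1$, consider any fiber $Q_p\cong Q_1\times\dots\times Q_r$ of the first round. An affine map on a product is a sum of affine maps on the factors. So $\pi(Q_p)=X_1+\dots+X_r$, where $X_j$ is an affine image of $Q_j$. Each $X_j$ has a translate inside $X$, and thus lies in a translate of $\ker H$. Moreover,

$$\sum_j\omega(X_j)=\omega(\pi(Q_p)),\qquad\sum_jb(X_j)=b(\pi(Q_p))\le b(X).$$

Summing the induction hypothesis over $j$ gives $\omega(\pi(Q_p))\le14\,b(X)\sum_{i\ge2}(w_i/n)^{1/32}$. Lemma 3 now yields (9).

If $Z_n\subseteq X\subseteq\rho Z_n$, then $X\subset\ker H$ and $b(X)\le2\rho n$. By Lemma 2, $\omega(X)\ge n/200$. Substituting in (9) gives (8). □

## 5 Encoding by Planar Potts Problem

We turn to the upper bound. Let $k\ge3$ and $K=\{0,\dots,k-1\}$. The saving over [1] comes from letting one object serve as the crossing of two bundles of $\Theta(k)$ values each.

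We first put the input in a convenient form.

**Lemma 5.** *By adding variables that are non-negative linear functions of $x\ge0$, the system $Ax=0$ in (2) can be replaced by $O(N)$ equations $x_a+x_b=x_c$ in $O(N)$ variables, where indices may repeat. At every vertex of $P$, all variables are at most $M=2^{O(N)}$.*

**Proof.** Sections 3.1 and 3.2 of [1] add such variables and obtain, in linear time, an equivalent homogeneous system with $O(N)$ non-zero coefficients, all equal to $\pm1$. By [1, Lemma 1], the coordinates of its vertices are bounded by the product of the $\ell_1$-norms of the columns, which is $2^{O(N)}$.

Each equation now equates two sums of variables. Add a variable $o$ with $o+o=o$. Build both sums by partial sums starting from $o$, and equate the results $x_a,x_c$ by $x_a+o=x_c$. This multiplies the bound on the variables by $O(N)$. □

### 5.1 Gadgets

A *network* is a planar multigraph without loops. Each node $u$ has a set $K_u\subseteq K$ of allowed labels, equal to $K$ unless stated otherwise. Each edge, called a *cable*, has a set $C\subsetneq K$. A *solution* assigns to every node a probability vector $\nu_u$ supported on $K_u$, such that the vectors at the ends of each cable agree on its set $C$.

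**Lemma 6.** *Subdivide every cable of a network once. On the resulting planar graph, there is a Potts problem with integer costs whose relaxed objective $f$ is non-negative on $\Pi$, and whose zeros in $\Pi$ project exactly onto the solutions of the network.*

**Proof.** Denote by $e$ the object subdividing a cable with set $C$. Choose $\ell_e\notin C$ and put $K_e=C\cup\{\ell_e\}$. Let $\varphi_e$ be $0$ on $C$, $-1$ at $\ell_e$, and $1$ elsewhere. Define

$$f(\nu)=\sum_{u\in V}\sum_{\ell\notin K_u}\nu_u(\ell)+\sum_{\{u,e\}\in E}\Big[2\nu_{ue}-\sum_{\ell}\varphi_e(\ell)\big(\nu_u(\ell)-\nu_e(\ell)\big)\Big].$$

This is a Potts objective with all pairwise weights equal to 2. By (1), every bracket is at least $\sum_{\ell\in C}|\nu_u(\ell)-\nu_e(\ell)|$. Hence $f\ge0$, and every zero of $f$ restricts to a solution.

Conversely, take a solution. Let $\nu_e$ copy the common values on $C$ and put the remaining mass on $\ell_e$. For either end $u$ of the cable, $\nu_u-\nu_e$ is zero on $C$, non-positive at $\ell_e$, and non-negative elsewhere. Setting $\nu_{ue}=\frac12\|\nu_u-\nu_e\|_1$ gives a point of $\Pi$ with $f=0$. □

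Write $\nu_u(B)=\sum_{\ell\in B}\nu_u(\ell)$. For $B,B'\subseteq K\setminus\{0\}$, a *wire* from $(u,B)$ to $(v,B')$ is a path $u,u',v',v$ through two new nodes, with

$$K_{u'}=B\cup\{0\},\qquad K_{v'}=B'\cup\{0\}.$$

Its three cables have the sets $B$, $\{0\}$ and $B'$. The outer cables force $\nu_{u'}(0)=1-\nu_u(B)$ and $\nu_{v'}(0)=1-\nu_v(B')$. So the wire imposes exactly the condition

$$\nu_u(B)=\nu_v(B').$$

We allow $u=v$. Such a wire is a triangle attached at one node, which never destroys planarity.

### 5.2 Encoding

Take the system of Lemma 5, and let

$$q=\min\{\lfloor(k-1)/2\rfloor,\ \lceil\sqrt N\rceil\}.$$

Call $1,\dots,q$ the *row labels* and $q+1,\dots,2q$ the *column labels*. Each equation has three *slots*, one for each occurrence of a variable. The network is built in five steps.

1) Divide the variables into groups of $q$, the last possibly smaller. These groups are the *rows*. Give the variables in a row distinct row labels. List the slots equation by equation, and divide them likewise into consecutive groups, the *columns*. Give the slots in a column distinct column labels.

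2) Form a grid with one node for each row and column. Horizontal cables carry the row labels and vertical cables carry the column labels.

3) For each slot, take the node where its column meets the row of its variable. Add a wire from this node to itself that equates the label of the slot with the label of the variable.

4) For each equation $x_a+x_b=x_c$, place a new node below the grid. Wire its sets $\{1\}$, $\{2\}$ and $\{1,2\}$ to the labels of the three slots, at the bottom nodes of their columns.

5) Choose $t=O(N)$ with $2^t\ge2qM$. Place nodes $u_0,\dots,u_t$ to the left of the grid, with $K_{u_0}=\{1\}$. For $i\ge1$, wire $(u_i,\{1\})$ to $(u_i,\{2\})$, and wire $(u_i,\{1,2\})$ to $(u_{i-1},\{1\})$. Wire $(u_t,\{1\})$ to the label of $x_0$ at the leftmost node of its row.

Both the column and the equation of a slot are non-decreasing along the list of slots. Hence the wires of Step 4 can be drawn without crossings, and the network is planar. The grid has $O((N/q+1)^2)$ nodes, and Steps 3–5 add $O(N)$ nodes and cables.

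In any solution, each variable $x_j$ has a single value $\xi_j\ge0$ along its row. Steps 3 and 4 enforce the equations. Step 5 enforces $\nu_{u_i}(1)=2^{-i}$, and so $\xi_0=2^{-t}$. Thus the original coordinates of $2^t\xi$ form a point of $P$.

Conversely, let $x$ be a vertex of $P$, extended as in Lemma 5, and put $\xi=2^{-t}x$. All entries of $\xi$ are at most $1/(2q)$. Place them on their rows, columns and equation nodes, and set unused labels other than 0 to zero. At each of these nodes the values sum to at most 1, and label 0 takes the remainder. Together with the values forced in Step 5, this satisfies all cables and wires.

So the solutions project onto a convex subset of $2^{-t}P$ that contains all vertices of $2^{-t}P$.

## 6 Obtained Bounds

All constants implicit in Theorems 7–9 are absolute.

### 6.1 A Smaller Planar Reduction

**Theorem 7.** *For every $k\ge3$, every polytope (2) of size $N$ is a scaled coordinate-erasing projection of a face of a planar relaxed Potts polytope with $k$ labels and $O(N+N^2/k^2)$ objects.*

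*Moreover, a linear program of size $N$ reduces to the LP relaxation of a planar Potts problem with $O(N)$ objects and $O(\sqrt N)$ labels. This problem can be constructed by $O(N^{3/2})$ operations on words of $O(\log N)$ bits.*

**Proof.** Apply Lemma 6 to the network of Section 5.2. The zeros of $f$ form a face of $\Pi$. If $P$ is bounded, it is the convex hull of its vertices, so this face projects onto $2^{-t}P$.

A non-empty polyhedron (2) has a vertex even if it is unbounded. Hence $\min_\Pi f=0$ exactly when $P\ne\emptyset$, and then every minimizer gives a point of $P$. Linear programming reduces in linear time to finding such a point [1, Lemma 3]. Take $k=2\lceil\sqrt N\rceil+1$. The network then has $O(N)$ nodes and cables, and writing the costs takes $O(k)$ operations for each of them. □

### 6.2 Lower Bound for Planar Problems

The following is our main result.

**Theorem 8.** *Let $N$ be the size of $P_n$. If a face of a planar relaxed Potts polytope or of a planar local marginal polytope with $k$ labels $\rho$-represents $P_n$, then*

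$$|V|=\Omega\Big(\frac{N^2}{k^2\rho^{64}}\Big).$$

**Proof.** A face $Q$ is obtained by turning some of the defining linear inequalities into equalities. So each constraint of $Q$ involves only one object, or one pair together with its two objects.

Suppose that the unary vectors of some objects have been fixed. What remains of $Q$ is a Cartesian product with two kinds of factors:

- one for each connected component of the unfixed objects, comprising the variables of these objects and of all pairs incident to them;
- one for each pair with both ends fixed.

By the planar separator theorem [6], every planar graph on $r$ vertices has a set of at most $\sqrt{8r}$ vertices whose removal leaves components of at most $2r/3$ vertices. In each round, fix the unary vectors on such a set in every component, and let the factors of the second kind sit out. Round $i=0,1,\dots$ fixes at most

$$k\sqrt{8|V|}\,(2/3)^{i/2}$$

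coordinates per factor. After finitely many rounds, only factors of the second kind remain.

For $\Pi$, each of them has the single variable $\nu_{uv}$. One more round with $w=1$ finishes the splitting.

For $\Lambda$, each of them consists of the non-negative matrices with prescribed row and column sums and with some entries forced to zero. Halve the rows and the columns, and fix the row and column sums of the resulting blocks. Every fiber is a product of at most four polytopes of the same kind. Repeat until the blocks are single entries. The $i$th such round, for $0\le i<\lceil\log_2k\rceil$, fixes at most $4\lceil k/2^i\rceil\le8k/2^i$ functions per factor.

In both cases, summing geometric series shows that the profile satisfies

$$\sum_iw_i^{1/32}=O\big((k\sqrt{|V|})^{1/32}\big).$$

Theorem 4 gives $k\sqrt{|V|}=\Omega(n/\rho^{32})$, and $N=\Theta(n)$. □

### 6.3 Lower Bound for Many Labels

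Theorem 8 alone would allow a Potts relaxation of linear size with $N$ labels and a few objects. To exclude this, we split the labels instead of the graph.

**Theorem 9.** *Let $N$ be the size of $P_n$, and let $Q$ be a face of a relaxed Potts polytope with $k\ge2$ labels on any graph $(V,E)$.*

*(a) If $Q$ $\rho$-represents $P_n$, then $|V|+|E|=\Omega\big(N/(\rho\log_2k)^{32}\big)$.*

*(b) If $P_n$ is a scaled coordinate-erasing projection of $Q$, then $|V|+|E|=\Omega(N)$.*

**Proof.** Put $w=|V|+|E|$. Consider the polytope given by

$$\nu_u(\ell)\ge0,\qquad d_{uv}(\ell)\ge|\nu_u(\ell)-\nu_v(\ell)|,\qquad\sum_\ell\nu_u(\ell)=1,\qquad\sum_\ell d_{uv}(\ell)\le2.$$

Setting $\nu_{uv}=\frac12\sum_\ell d_{uv}(\ell)$ maps it onto $\Pi$. The preimage $\hat Q$ of $Q$ is a face of this polytope.

For $B\subseteq K$, let $\tau(B)\in\mathbb R^w$ collect the sums $\sum_{\ell\in B}\nu_u(\ell)$ and $\sum_{\ell\in B}d_{uv}(\ell)$. Each constraint of $\hat Q$ either involves a single label or depends only on $\tau(K)$. Therefore, fixing $\tau(B)$ for every part $B$ of a partition of $K$ turns $\hat Q$ into a product with one factor per part.

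(a) First fix $\tau(K)$. In each further round, halve every part and fix $\tau$ on one half, which also fixes it on the other. A factor with a single label is a point. So $\hat Q$ splits with a profile of $1+\lceil\log_2k\rceil$ entries, all equal to $w$. Theorem 4 gives the claim.

(b) Put $\eta=3^{-17}$. By (4), no non-zero vector of $\ker H$ has at most $\eta n$ non-zero entries. We may assume that $|V|\le\eta n/2$, since otherwise we are done.

Up to scale, each of $x_1,\dots,x_n$ in (5) is a coordinate $\nu_{uv}$ or $\nu_u(\ell)$. In the first case it is determined by $\tau(K)$. In the second, we say that it belongs to $\ell$. At most $|V|$ variables belong to one label. So we can greedily partition $K$ into at most $2/\eta+1$ parts, with at most $\eta n$ variables belonging to each.

Fix $\tau$ on all parts. A change within one factor changes at most $\eta n$ entries of $x$. The change of $x$ lies in $\ker H$, so it is zero. Hence $x$ is constant on every fiber of an affine map with $O(w)$ components, and its range has dimension $O(w)$. This dimension equals $\dim\ker H\ge3n/4$. □

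### 6.4 The Trade-Off

**Theorem 10.** *Consider representations by faces of planar relaxed Potts polytopes, in the worst case over polytopes (2) of size at most $N$, for large $N$.*

*(a) For scaled coordinate-erasing projections and every $k\ge3$, the number of objects needed is $\Theta(N+N^2/k^2)$. If $k$ may be chosen freely, the number of variables needed is $\Theta(N^{3/2})$.*

*(b) Fix $\rho\ge1$. For $\rho$-representations of centrally symmetric polytopes and $3\le k\le\sqrt N$, the number of objects needed is $\Theta(N^2/k^2)$. If $k$ may be chosen freely, the number of variables needed is $O(N^{3/2})$ and $\Omega(N^{3/2}/\log^{16}N)$.*

**Proof.** The upper bounds follow from Theorem 7. For the lower bounds, take $P_n$ with the largest admissible $n\le N/19$. Since $|E|\le3|V|$, the bounds on objects follow from Theorems 8 and 9(b).

For the number of variables, write $k|V|=(k\sqrt{|V|})\cdot\sqrt{|V|}$. The first factor is $\Omega(N)$ by Theorem 8, and Theorem 9 bounds the second from below. In (b) we may assume $k\le N^{3/2}$, so that $\log k=O(\log N)$. □

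## 7 Concluding Remarks

Viewed as a representation of polytopes, the planar construction of [1] has optimal worst-case size for every fixed number of labels. With more labels the size drops to $N^{3/2}$, but this gain relies on the compact form (1) of the Potts relaxation. On planar graphs without isolated objects, the local marginal polytope has $\Omega(k^2|V|)$ variables, which by Theorem 8 must be $\Omega(N^2)$ whatever $k$ is.

Let us compare the lower bounds with earlier work. Deriving quadratic bounds for planar devices from separators goes back at least to Lipton and Tarjan [7]. Kashyap [8] bounds the complexity of realizations of linear codes on a given graph by cut arguments, with each code coordinate placed at a vertex. Theorem 9(b) is a dimension argument of this kind. Dimension alone cannot prove Theorem 8, because the affine hull of $Z_n$ is also that of a parallelotope, which is an affine image of $\Pi$ on at most $n$ isolated objects.

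The bounds of [14], [15] relate extension complexity to the treewidth of the *input*, with no restriction on the formulation. Here the input has an LP description of linear size, and the cost comes from the structure required of the formulation. Mean width is a familiar obstruction to approximation, used for example in [16]. The step specific to our setting is Lemma 3, together with its iteration over Minkowski sums.

Theorem 8 uses planarity only through separators. If every subgraph on $r$ vertices has a balanced separator of size $O(r^\alpha)$, for a fixed $0<\alpha<1$, the same proof gives $k|V|^\alpha=\Omega(N/\rho^{32})$.

We have not optimized the exponents of $\rho$, but some polynomial dependence is unavoidable. An Auerbach basis gives a parallelotope $Y$ with $Z_n\subseteq Y\subseteq nZ_n$, so $O(N)$ objects suffice for $\rho=n$.

Two questions remain open. We do not know whether the logarithmic factor in Theorem 10(b) can be removed. Nor do our bounds exclude a subquadratic reduction from LP to the planar three-label relaxation that decodes solutions non-linearly or represents only part of the feasible set.
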